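# Verifiable Differential Privacy at Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable differential privacy (DP) asks the publisher of a noisy statistic to prove, without disclosing the noise, that it was drawn as prescribed. The protocol of Biswas and Cormode spends $\Theta(\epsilon^{-2}\log(1/\delta))$ exponentiations on each noise sample. Later work reduces this to a polylogarithmic amount, or amortises a large table over many samples. We show that a constant number of exponentiations and group elements suffices, with the same commitments and the same discrete logarithm assumption. Our protocol satisfies pure $\epsilon$-DP against unbounded adversaries. With a single curator its expected error is at most $(1+\eta)/\epsilon$, for any fixed $\eta>0$. The method also certifies $M$ Laplace or Gaussian samples, to exponentially small statistical distance, at total cost $O(M+\log\kappa)$, where $\kappa$ is the security parameter. The main idea is to describe the noise by real quadratic equations, so that nothing has to be proved about individual random bits.

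## 1 Introduction

Organisations that publish statistics about people increasingly protect them with random noise. The noise must stay secret, so a reader cannot tell an unlucky draw from a deliberate distortion. Biswas and Cormode [BC22] addressed this by having the publisher prove that its noise is genuine. Their main theorem gives a protocol for counting queries with $K\ge1$ provers, which remains sound even if all the provers collude.

In that protocol each prover commits to $\Theta(\epsilon^{-2}\log(1/\delta))$ coins and proves that each one is a bit. The result is $(\epsilon,\delta)$-DP with error $\Theta(\sqrt{K\log(1/\delta)}/\epsilon)$. Sun and He [SH25] reach the accuracy of the discrete Laplace mechanism in the same setting, at cost $\mathrm{poly}(\log\frac1\epsilon,\log\frac1\delta)$. Better Boolean samplers cannot remove the dependence on $\delta$, because additive noise needs $\log_2(1/\delta)$ hidden fair coins (Section 6). This leads us to ask: *must the number of cryptographic operations grow at all as the privacy guarantee gets stronger?*

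We show that it need not. Our contributions are the following.

1. We give a five-message verifiable counting protocol for any number of provers, in which a noise sample costs $O(1)$ exponentiations and $O(1)$ group elements (Theorem 4.5). The constant does not depend on $\epsilon$ or $\kappa$. The error is at most $(1+\eta)/\epsilon$ for one prover and $(1+\eta)\sqrt{2K}/\epsilon$ for $K$ provers.

2. We prove that the adversary's entire view in this protocol is $\epsilon$-DP with $\delta=0$. This holds unconditionally, accounts for finite precision, and survives even if the adversary chooses the public coins.

3. We certify $M$ Laplace or Gaussian samples, to statistical distance $\delta=2^{-\Omega(\kappa)}$, at cost $O(M+\log\kappa)=O(M+\log\log\frac1\delta)$ (Section 5). For a single curator, the same bound covers the geometric mechanism and report-noisy-max. For one sample, this is exponentially below the cost of any protocol that pays for each hidden coin.

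These results are asymptotic. Section 7 discusses the constants.

## 2 Preliminaries

### 2.1 Notation

Let $q$ be a large prime, and set
$$\kappa=\lfloor\log_2q\rfloor,\qquad \beta=2^{\lfloor\kappa/22\rfloor},\qquad B=\beta^3,\qquad S=B^4 .$$
Then $4B^7<q$. The numbers of clients $n$, provers $K$ and bins $M$ are at most polynomial in $\kappa$. *Exponentially small* means $2^{-\Omega(\kappa)}$.

A fraction $u/v$ with $q\nmid v$ has the residue $uv^{-1}\in\mathbb Z_q$. We call it *short* if $|u|\le B^6$ and $0<|v|<B$. Two short fractions with the same residue are equal, since $|uv'-u'v|<2B^7<q$. The extended Euclidean algorithm finds the short fraction with a given residue, when there is one.

### 2.2 Privacy and Security Background

**Commitments.** We use Pedersen commitments $\mathrm{Com}(x,r)=g^xh^r$ in a group of order $q$ with generators $g,h$ [Ped91]. For uniform $r$ the commitment is a uniform group element. Two different openings of one commitment reveal $\log_gh$. We assume that computing this logarithm is hard.

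**Differential privacy.** Client $i$ holds $x_i\in\{0,1\}^M$, and the query on the dataset $X$ is $Q=\sum_ix_i$. Neighbouring datasets differ in one bit. A random variable $V(X)$ is $(\epsilon,\delta)$-DP if $\Pr[V(X)\in T]\le e^\epsilon\Pr[V(X')\in T]+\delta$ for all neighbours $X,X'$ and all sets $T$. It is $\epsilon$-DP, or *pure*, when $\delta=0$.

**Public coins.** As in [BC22], the parties have an oracle $\mathcal O_{\mathrm{morra}}$ that supplies public random bits.

**Unit quaternions.** The unit sphere in $\mathbb R^4$ is a group under quaternion multiplication. The product $\rho s$ is uniform whenever one factor is uniform and the other is fixed. A uniform element is given by
$$u=\big(\sqrt t\cos2\pi\phi,\ \sqrt t\sin2\pi\phi,\ \sqrt{1-t}\cos2\pi\psi,\ \sqrt{1-t}\sin2\pi\psi\big),$$
with $t,\phi,\psi$ independent and uniform on $[0,1]$. Thus $u_1^2+u_2^2$ is uniform on $[0,1]$, and $u_1/u_2$ is standard Cauchy.

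For any constant $b$, truncating $t,\phi,\psi$ to $O(\kappa)$ bits gives an exact unit quaternion within $q^{-b}$ of $u$. All quaternions in our protocol are drawn in this way. The untruncated ones appear only in the analysis.

**Smooth noise.** We call a law $D$ on $\mathbb R$ *admissible* if its density has total variation at most $2$ and $\mathbb E_{Z\sim D}|Z|\le2$. The standard Laplace, Gaussian, exponential and Gumbel laws are admissible. Multiplying a variable by $t>0$ divides the total variation of its density by $t$. Adding an independent variable does not increase it.

**Lemma 2.1.** *Suppose the density $f$ of $V$ has total variation at most $\nu$.*

- *(a) The statistical distance between $V$ and $V+s$ is at most $\nu|s|$.*
- *(b) The pair $(\lfloor V\rfloor,V-\lfloor V\rfloor)$ is within distance $\nu$ of $(\lfloor V\rfloor,U)$, where $U$ is independent and uniform on $[0,1)$.*
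- *(c) $V$ lies within $s$ of a given translate of $\mathbb Z$ with probability at most $2s(1+\nu)$.*

*Proof.* Part (a) follows from $\int|f(x+s)-f(x)|\,dx\le\nu|s|$. On each unit interval, $f$ differs from its average by at most its variation on that interval. Summing over the intervals gives (b). It also gives $\sum_{i\in\mathbb Z}f(x+i)\le1+\nu$, which implies (c). ∎

## 3 Security Model for Verifiable DP

We keep the input phase of [BC22]. Each client shares its input additively among the provers, publishes commitments to the shares, and shows validity by opening their product to an ideal oracle. We use two consequences of this phase.

- **(I1)** For each prover $k$ and bin $j$ there is a public commitment $C_{kj}$. An honest prover $k$ can open it to its aggregate share $X_{kj}$. An opening of $\prod_kC_{kj}$ to $Q_j$ can be computed from the clients' messages to the oracle.
- **(I2)** Suppose the set $H$ of honest provers is nonempty and some client is honest. The adversary's view of this phase is independent of the honest inputs. Given that view, the shares $(X_{kj})_{k\in H}$ are uniform subject to their sums. These sums equal the honest clients' counts plus offsets known to the adversary.

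Property (I2) follows from additive sharing and perfect hiding. In statements about privacy, $Q$ denotes the count over honest clients.

Fix an admissible law $D$ and a scale $1\le\sigma\le\beta$. For $H\subseteq[K]$ define
$$\mathcal M_H(X)_j=\frac1\beta\Big\lfloor\beta\Big(Q_j+\sigma\sum_{k\in H}Z_{kj}\Big)\Big\rfloor ,\qquad Z_{kj}\sim D\text{ independent.}$$
The target mechanism is $\mathcal M=\mathcal M_{[K]}$. As in [BC22], it contains one noise sample per prover, and a coalition can subtract its own samples.

**Definition 1 (Verifiable DP).** A protocol *verifies* $\mathcal M$ if it has the following properties.

1. **Completeness.** If all parties are honest, the verifier accepts except with exponentially small probability.
2. **Soundness.** For every efficient adversary controlling any set of provers, there is a negligible $\delta_s$ such that, for all $X$ and $T$, the verifier's output $y$ satisfies
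$$\Pr[\text{accept and }y\in T]\le\Pr[\mathcal M(X)\in T]+\delta_s .$$
3. **Zero-knowledge.** Suppose the adversary controls the verifier, some clients, and the provers outside a nonempty set $H$. Its view can be efficiently simulated from $\mathcal M_H(X)$, to exponentially small statistical distance.

This follows the definition in [BC22], with soundness phrased as a statement about distributions. As there, a prover may abort after seeing its noise, and is identified if it does so.

A protocol has *cost* $O(m)$ if, after the input phase and per prover, it uses $O(m)$ exponentiations for proving and verifying, $O(m)$ transmitted group or field elements, and $O(m)$ public $\kappa$-bit strings.

## 4 Verifiable Pareto Mechanism

We first build a protocol for any noise that has a small real circuit. We then exhibit a Pareto law whose circuit has constant size.

### 4.1 An Idealised Protocol over the Reals

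Suppose for the moment that a prover could commit to real numbers. It commits to a unit quaternion $s$, and the public coins then choose a unit quaternion $\rho$. The *seed* $u=\rho s$ is uniform for every $s$, so a cheating prover cannot bias it. If $s$ is uniform then $u$ is uniform for every $\rho$, so the verifier learns nothing about it. This product replaces the XOR of a private and a public bit in [BC22]. The prover then shows that its noise is a prescribed algebraic function of its seeds.

**Definition 2 (Sampler).** Consider a circuit whose inputs are coordinates of seeds and efficiently computable real constants, and whose gates are $+,\times,\div,\sqrt{\ }$ and $\max$. Some additions are *marked*, and only these may involve cancellation. We require polynomial size, depth $O(\kappa)$, and $O(1)$ marked gates on each path.

Fix a constant $c$. A tuple $u$ of seeds is *regular* if every wire has absolute value in $[q^{-c},q^c]$, and all operands of square roots, maxima and unmarked additions are positive.

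The circuit is a *sampler for $D^M$* if there is a function $Z(u)$ with the following property. For independent uniform seeds, $Z(u)\sim D^M$, and except with probability $q^{-7}$ the seeds are regular and each output is within $q^{-7}$ of the corresponding coordinate of $Z(u)$.

Every gate is described by quadratic equations. For $+,\times,\div$ and constants there is one obvious equation. For the others we use an auxiliary variable $t$:
$$z=\sqrt x:\quad z^2=x,\ \ z=t^2;\qquad\qquad z=\max(x,y):\quad (z-x)(z-y)=0,\ \ 2z-x-y=t^2 .$$
Approximate solutions are enough to determine the output.

**Lemma 4.1 (Stability).** *For every constant $b$ there is a constant $b'$ with the following property. Let $u$ be regular. Suppose a real assignment has seed wires within $q^{-b'}$ of $u$ and satisfies every gate equation to within $q^{-b'}$. Then every wire is within $q^{-b}$ of its exact value on $u$. The same holds for evaluation with rounding errors at most $q^{-b'}$.*

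The proof is in Appendix A.

### 4.2 From Real Equations to Commitments

The usual way to simulate real arithmetic in $\mathbb Z_q$ uses range proofs, whose cost grows with the precision. A $\Sigma$-protocol with bounded responses has constant cost, but it shows only that the committed value is a small *fraction* [CKLR21]. That weaker guarantee suffices here, because Lemma 4.1 applies to all real assignments.

A *digit system* is a list of quadratic equations with integer coefficients, each having coefficient $\ell_1$-norm at most $B$. The *size* of a system is its number of variables plus its number of equations.

**Lemma 4.2 (Encoding).** *Fix constants $b,c$. Let $\Phi$ be a system of real quadratic equations of size $m$, each with $O(1)$ terms and coefficients bounded by $q^c$. For every sufficiently large constant $\ell$ there is a digit system $\Phi^*$ of size $O(m)$, in which each variable $x$ of $\Phi$ has $O(1)$ digits $w_0,w_1,\dots$ representing $\hat x=\sum_iw_i\beta^{i-\ell}$. It has the following properties.*

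1. *Take a solution of $\Phi$ bounded by $q^c$, and approximate each $x$ to within $\beta^{-\ell}$ by a multiple $\hat x$ of $\beta^{-\ell}$. Write $\hat x$ in base $\beta$, allowing only the leading digit to be negative. These digits extend efficiently to an integer solution of $\Phi^*$ bounded by $B$.*
2. *For every rational solution of $\Phi^*$ bounded by $2B^3$, the values $\hat x$ satisfy $\Phi$ to within $q^{-b}$.*

**Lemma 4.3 ($\Sigma$-protocol).** *Given commitments to the variables of a digit system of size $m$, there is a three-message protocol of cost $O(m)$, with challenge $e\in\{0,\dots,B-1\}$, that has the following properties.*

1. *Suppose the prover holds openings to an integer solution bounded by $B$. Then the verifier accepts except with probability $m/B$. For each fixed $e$, the transcript can be sampled exactly and efficiently from the system and the commitments alone.*
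2. *Three accepting transcripts with the same first message and distinct challenges $e,e',e''$ efficiently yield either $\log_gh$, or openings to a rational solution. In that solution every entry has denominator $e-e'$ and numerator at most $2B^3$ in absolute value.*

The proofs are in Appendices B and C.

### 4.3 Main Protocol Description

Take a sampler for $D^M$ of size $m$. Extend it to compute
$$W_j=S\sigma\cdot(\text{output }j)+\gamma_j ,$$
where $\gamma_j=u_1/u_2$ is a Cauchy variable from a fresh seed. The factor $S$ makes the slack left by fractional digits insignificant. The term $\gamma_j$ is also insignificant at this scale, but it gives every residue modulo $q$ enough probability to absorb rounding errors. After enlarging $c$, the extended circuit is regular except with probability $O(q^{-7})$.

Let $\Phi(\rho)$ consist of the gate equations, together with $\|s\|^2=1$ and $u=\rho s$ for each seed. Let $b'$ be given by Lemma 4.1 for $b=6$. Encode $\Phi(\rho)$ by Lemma 4.2 with tolerance $q^{-b'-1}$, choosing $\ell$ so that also $\beta^{-\ell}\le q^{-6}$.

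Public quaternions are drawn to accuracy $q^{-b'-1}$. Honest provers work with enough precision to obtain every variable to within $\beta^{-\ell}/2$ on regular seeds, and then round to multiples of $\beta^{-\ell}$. By Lemma 4.1, $O(\kappa)$ bits suffice.

**Protocol $\Pi$.** The provers run these steps in parallel.

1. Prover $k$ draws a random unit quaternion $s$ for each seed, and commits to its digits.
2. $\mathcal O_{\mathrm{morra}}$ draws an independent unit quaternion $\rho$ for each seed of each prover.
3. Prover $k$ evaluates the circuit and computes a solution of $\Phi^*(\rho)$ bounded by $B$. If this fails, it gives up. Otherwise it commits to the remaining variables and sends the first message of Lemma 4.3. Let $w_i$ be the digits of $W_j$, with commitments $c_i$, and set
$$\Delta_{kj}=\sum_{i\ge\ell}w_i\beta^{i-\ell},\qquad D_{kj}=\prod_{i\ge\ell}c_i^{\beta^{i-\ell}} .$$
The prover also opens $C_{kj}^{\,S}D_{kj}$ to $Y_{kj}=SX_{kj}+\Delta_{kj}\bmod q$.
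4. $\mathcal O_{\mathrm{morra}}$ draws one challenge $e$, common to all provers.
5. Each prover sends its response.

The verifier accepts if all openings and proofs are valid. It finds the short fraction $R_j$ with residue $\sum_kY_{kj}$, taking $R_j=0$ if there is none. It outputs $y_j=\lfloor\beta R_j/S\rfloor/\beta$. Each check involves a single prover, so a rejection identifies the prover responsible.

**Theorem 4.4.** *Let $D$ be admissible and $1\le\sigma\le\beta$. Given a sampler for $D^M$ of size $m$, protocol $\Pi$ verifies $\mathcal M$ at cost $O(m)$, for every $K\ge1$. Its soundness error is $2^{-\Omega(\kappa)}+O(\sqrt\mu)$, where $\mu$ is the success probability of a discrete logarithm algorithm that runs the adversary $O(1)$ times in expectation.*

*Suppose also that each bin has its own sampler, and that the logarithm of the density of $D$ is $L$-Lipschitz. If at least one prover is honest, then the view of any adversary is $(L/\sigma+q^{-3})$-DP. This holds even if the adversary is unbounded and chooses the public coins.*

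*Proof.*

**1. Completeness.** Fix any $\rho$ and an honest prover $k$. Multiplying its untruncated quaternions by $\rho$ gives independent uniform seeds. These define independent variables $Z_{kj}\sim D$ and Cauchy variables $\gamma_{kj}$.

Outside an event of probability $O(q^{-7})$, Lemmas 4.1 and 4.2(1) show that Step 3 succeeds. Since $S\sigma<q$, the value $\hat W_j$ is then within $2q^{-6}$ of $S\sigma Z_{kj}+\gamma_{kj}$. For an honest prover, $\Delta_{kj}=\lfloor\hat W_j\rfloor$. By Lemma 2.1(c), except with probability $O(Mq^{-6})$,
$$\text{the prover does not give up, and }\ \Delta_{kj}=\lfloor S\sigma Z_{kj}+\gamma_{kj}\rfloor\ \text{ for all }j.\tag{1}$$
When bins have separate samplers, the corresponding statement for one bin fails with probability $O(q^{-6})$. Completeness now follows from Lemma 4.3(1).

**2. Soundness.** Treat all provers as part of the adversary. Let $\omega$ be the state after Step 1, including all their coins.

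*Extraction.* The procedure $\mathrm{Ext}(\omega)$ runs the rest of the protocol once. If the verifier accepts, it rewinds to Step 4 and tries the other challenges in random order, until two more are accepted or none remain.

Suppose that $t$ challenges are accepting. If $t\ge3$, the expected number of extra runs is $(t/B)(2B/t)=2$. If $t\le2$, it is less than $2$, and the first run accepts with probability at most $2/B$.

Given three accepting runs, Ext applies Lemma 4.3(2) to every prover. The extracted digits define rationals $\Delta_{kj}$. Together with (I1), they open $\prod_kC_{kj}^{\,S}D_{kj}$ to
$$R_j'=SQ_j+\sum_k\Delta_{kj}.$$
The provers opened the same commitment to $\sum_kY_{kj}$. So Ext either finds $\log_gh$, or finds solutions for which $R'_j\equiv\sum_kY_{kj}\pmod q$ for all $j$. In the second case we say that it *succeeds*. Because the challenge is common, $R_j'$ has denominator $e-e'$.

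*The committed quaternions are fixed before $\rho$.* For fixed $\omega$, let $p_v$ be the probability that Ext succeeds with vector $v$ of Step 1 digits. Put $P=\sum_vp_v$, and let $v^*=v^*(\omega)$ maximise $p_v$. Two independent runs of Ext succeed with different vectors with probability
$$P^2-\sum_vp_v^2\ \ge\ P(P-p_{v^*})\ \ge\ (P-p_{v^*})^2 .$$
Extracted digits are short, so different vectors have different residues and reveal $\log_gh$.

Our discrete logarithm algorithm runs Ext twice. Its success probability $\mu$ is negligible, since an expected-time algorithm can be truncated by Markov's inequality. Jensen's inequality gives $\mathbb E_\omega[P-p_{v^*}]\le\sqrt\mu$. Hence, outside an event of probability $2/B+\mu+\sqrt\mu$, acceptance implies that Ext succeeds with $v^*$.

*Coupling with the mechanism.* Normalise the quaternions represented by $v^*$ to unit quaternions $s^*$. If $P=0$, choose $s^*$ arbitrarily. Let $\rho^*$ be the untruncated public quaternions. Since $s^*$ depends only on $\omega$, the seeds $u^*=\rho^*s^*$ are independent and uniform. They define variables $Z_{kj}$ and $\gamma_{kj}$ with their ideal laws. Put
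$$V_j=Q_j+\sigma\sum_kZ_{kj},\qquad y^*_j=\lfloor\beta V_j\rfloor/\beta .$$
Then $y^*$ is distributed as $\mathcal M(X)$. Except with exponentially small probability, all of the following hold:

- the seeds are regular, and the sampler outputs are within $q^{-7}$ of the $Z_{kj}$;
- $|\gamma_{kj}|\le B^3$ and $|V_j|\le B/2$ for all $k,j$;
- no $\beta V_j$ is within $3K\beta/B$ of an integer.

The second item uses the Cauchy tail, Markov's inequality and $\sigma\le\beta$. The third uses Lemma 2.1(c).

Suppose also that Ext succeeds with $v^*$. By Lemma 4.2(2), the extracted values satisfy $\Phi(\rho)$ to within $q^{-b'-1}$. Their seed wires are therefore within $O(q^{-b'-1})$ of $u^*$. By Lemma 4.1, prover $k$'s value $\hat W_j$ is within $1$ of $S\sigma Z_{kj}+\gamma_{kj}$. The digits below position $\ell$ contribute at most $2B^3/(\beta-1)\le B^3$ to it. Thus
$$|\Delta_{kj}-S\sigma Z_{kj}|\le3B^3,\qquad |R'_j/S-V_j|\le3K/B .$$
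It follows that $|R_j'|\le B^5$. So $R'_j$ is short, and $R_j=R'_j$. The third item now gives $y=y^*$, which proves soundness.

**3. Zero-knowledge.** Fix $\rho$, $e$ and the adversary's view of the input phase. Let $J\subseteq H$ be the set of honest provers that give up in Step 3. If $J=\emptyset$, put
$$Y^H_j=SQ_j+\sum_{k\in H}\Delta_{kj}\bmod q .$$
We claim that the honest messages can be sampled exactly from $J$, together with $Y^H$ when $J=\emptyset$.

By (I2), when $J=\emptyset$ the honest values $Y_{kj}$ are uniform subject to sums determined by $Y^H$. When $J\ne\emptyset$, those that are sent are simply uniform. All new commitments are uniform and independent of these values.

The randomness in the opening of $C_{kj}^{\,S}D_{kj}$ is determined by $Y_{kj}$ and the commitments. We obtain the same joint law by choosing this randomness uniformly and solving for the commitment $c_\ell$ to the units digit of $W_j$. Lemma 4.3(1) then supplies the proof transcripts. This establishes the claim.

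The simulator draws $\rho$ and $e$ in advance and takes $J=\emptyset$. Given $y=\mathcal M_H(X)$, it sets $Y^H_j$ to $Sy_j$ plus a uniform integer in $[0,S/\beta)$. By Lemma 2.1(b), this is within distance $2/\beta$ per bin of
$$SQ_j+\Big\lfloor S\sigma\sum_{k\in H}Z_{kj}\Big\rfloor .$$

To compare this with the real value, fix $k_0\in H$. The sum over $H$ of the right-hand sides in (1) equals $\lfloor S\sigma\sum_{k\in H}Z_{kj}+\theta_j\rfloor$, where $\theta_j$ is independent of $Z_{k_0j}$ and $|\theta_j|\le\sum_{k\in H}(|\gamma_{kj}|+1)$. Except with exponentially small probability, $|\theta_j|\le2KB^3$. By Lemma 2.1(a), deleting such a shift changes the law by at most $4K/B$. The total simulation error is exponentially small.

**4. Pure privacy.** Again fix $\rho$, $e$ and the view of the input phase. By the claim, it suffices to show that $(J,Y^H)$ is private.

Let the neighbouring datasets differ in bin $j$, and fix $k\in H$. Condition on the private quaternions of all other pairs of an honest prover and a bin. Then $(J,Y^H)$ is the same function, under both datasets, of a single variable. That variable is $\bot$ if prover $k$'s computation for bin $j$ fails, and $SQ_j+\Delta_{kj}\bmod q$ otherwise. The probability of $\bot$ does not depend on the data.

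Let $\lambda$ be the law of $\lfloor S\sigma Z+\gamma\rfloor\bmod q$. A shift by $S$ changes the density of $S\sigma Z$ by a factor of at most $e^{L/\sigma}$. This property survives convolution, rounding and reduction modulo $q$, so
$$\lambda(v\pm S)\le e^{L/\sigma}\lambda(v).$$
For every value of $Z$, each residue $v$ is produced by a unit interval of values of $\gamma$ inside $[-q,q]$. Therefore $\lambda(v)\ge1/(\pi(1+q^2))$.

The additive error $O(q^{-6})$ in (1) is thus a multiplicative error $1\pm O(q^{-4})$ at every $v$. The privacy loss is at most $L/\sigma+q^{-3}$.

Finally, let the adversary choose $\rho$ and $e$ adaptively, and fix its own coins. A view consistent with its strategy has the same probability as the honest messages in that view have under the fixed $\rho,e$ appearing in it. So the same bound holds. ∎

We now choose the noise.

**Theorem 4.5 (Main theorem).** *Let $K\ge1$ and $\epsilon,\eta\in[2/\beta,1]$. Under the discrete logarithm assumption there is a five-message verifiable DP protocol for counting queries whose cost is $O(\log(2/\eta))$ per bin, with an absolute implied constant. If at least one prover is honest, the view of every adversary, even an unbounded one, is $\epsilon$-DP. The verified mechanism has expected error per bin at most*
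$$\frac{1+\eta}{\epsilon}\quad\text{for }K=1,\qquad\qquad\frac{(1+\eta)\sqrt{2K}}{\epsilon}\quad\text{for every }K .$$

*Proof.* Let $p$ be the least power of two with $p\ge12/\eta$. For each bin, take one seed $u$ and compute
$$U=u_1^2+u_2^2,\qquad Z=\frac{u_3}{\sqrt{u_3^2}}\cdot p\,\big(U^{-1/p}-1\big).$$
This uses $\log_2p$ square roots and $O(1)$ other gates, one of them marked.

Except with probability $O(Mq^{-8})$, all seed coordinates have absolute value at least $q^{-8}$. The seeds are then regular, because $U^{-1/p}-1\ge(1-U)/p=(u_3^2+u_4^2)/p$. So the circuit is a sampler.

The sign of $u_3$ is independent of $U$, and $\Pr[|Z|>z]=(1+z/p)^{-p}$. Hence $Z$ has the two-sided Pareto density $\frac12(1+|z|/p)^{-p-1}$. This law is admissible, with
$$L=1+\frac1p,\qquad\mathbb E|Z|=\frac p{p-1},\qquad\mathbb EZ^2=\frac{2p^2}{(p-1)(p-2)} .$$
Set $\sigma=(1+1/q)L/\epsilon$. Then $1\le\sigma\le\beta$ and $L/\sigma+q^{-3}\le\epsilon$. Theorem 4.4 gives everything except the error bounds.

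The expected magnitude of the noise is $\sigma\mathbb E|Z|$ for $K=1$, and at most $\sigma\sqrt{K\,\mathbb EZ^2}$ in general. These exceed $1/\epsilon$ and $\sqrt{2K}/\epsilon$ by a factor of at most
$$\Big(1+\frac1q\Big)\frac{p+1}{p-2}\le1+\frac\eta2 .$$
Rounding to the grid adds at most $1/\beta\le\eta/(2\epsilon)$. ∎

If the verifier clamps its output to $[0,n]$, soundness transfers these bounds to $\mathbb E[\,|y_j-Q_j|\cdot\mathbf 1_{\mathrm{accept}}]$ under any efficient attack, with an additive term $n\delta_s$.

For $K=1$, the leading constant is within a factor $1+\eta$ of optimal as $\epsilon\to0$ and $\epsilon n\to\infty$. Indeed, the geometric mechanism is optimal for a counting query up to post-processing [GRS09], and its error is $1/\sinh\epsilon$.

## 5 Verifiable Laplace, Gaussian and Selection Mechanisms

The classical noise laws need a logarithm. The arithmetic-geometric mean computes one with $O(\log\kappa)$ gates, and one logarithm can be shared among $\Theta(\log\kappa)$ samples. Appendix D proves the following.

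**Lemma 5.1.** *There is a sampler of size $O(M+\log\kappa)$ for $M$ independent standard exponential variables. The same holds for standard Laplace and Gaussian variables. For standard Gumbel variables there is one of size $O(M\log\kappa)$.*

Theorem 4.4 then gives the next result directly.

**Theorem 5.2.** *For every $K\ge1$ and $1\le\sigma\le\beta$, the $M$-bin mechanism $\mathcal M$ with Laplace or Gaussian noise can be verified at cost $O(M+\log\kappa)$. With a separate Laplace sampler for each bin, the cost is $O(M\log\kappa)$ and the view is $(1/\sigma+q^{-3})$-DP.*

A single curator can also keep the noisy counts hidden and release only a function of them.

**Theorem 5.3.** *Let $K=1$ and $1/\beta\le\epsilon\le1$. The $M$-bin geometric mechanism with parameter $e^{-\epsilon}$, and report-noisy-max with exponential noise of scale $1/\epsilon$, can each be verified at cost $O(M+\log\kappa)$. The exponential mechanism, which selects $j$ with probability proportional to $e^{\epsilon Q_j}$, can be verified at cost $O(M\log\kappa)$.*

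*Proof.* Put $V_j=Q_j+Z_j/\epsilon$. The two selection mechanisms output $\arg\max_jV_j$, with exponential and Gumbel $Z_j$ respectively.

For the geometric mechanism, take $Z_j=\pm(E_j-\ln\cosh(\epsilon/2))$, with $E_j$ exponential and a uniform sign, and round $V_j$ to the nearest integer. This law is admissible, and its sampler needs one more marked gate on each path. For integers $t\ge1$, the rounded noise has magnitude at least $t$ with probability
$$\frac{e^{-\epsilon(t-1/2)}}{\cosh(\epsilon/2)}=\frac{2e^{-\epsilon t}}{1+e^{-\epsilon}},$$
as required.

In each case, the statement that the output is $y$ consists of $O(M)$ inequalities $\Lambda(V)\ge0$, each affine in at most two coordinates. Modify Step 3 so that the prover announces $y$ and opens nothing. Add the equations $\Lambda(V)=t_\Lambda^2$ to $\Phi(\rho)$, with sampler outputs in place of the $Z_j$. Represent $Q_j$ by a single units digit, whose commitment is $C_{1j}$.

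The extracted value of that digit is short, so by (I1) it equals $Q_j$ unless we find $\log_gh$. The soundness argument of Theorem 4.4 now shows that the ideal vector $V$ satisfies the announced inequalities to within $O(q^{-5})$. So $y$ is the ideal output, unless some $V_j$ is within $O(q^{-5})$ of a half-integer or of another coordinate. By Lemma 2.1(c), that event has probability $O(M^2q^{-5})$.

Outside the same event and the sampler's failure event, an honest prover announces the ideal output, and its system has an exact solution. This gives completeness. The view consists of $y$, uniform commitments and a transcript of Lemma 4.3, which gives zero-knowledge. ∎

Where no pure guarantee is stated, zero-knowledge implies that the view inherits the privacy of the ideal mechanism, with $\delta$ increased by $(1+e^{\epsilon})2^{-\Omega(\kappa)}$.

## 6 Separation from Coin-by-Coin Protocols

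The following folklore observation shows that our bounds cannot be matched by a protocol that pays for each coin fed to its sampler.

**Proposition 6.1.** *Suppose that, for each value of the public coins $\rho$, the noise $\Delta\in\mathbb Z_q$ is a function of $t$ hidden fair coins, where $2^t<q$. If $(\rho,Q+\Delta)$ is $(\epsilon,\delta)$-DP, then $\delta\ge2^{-t}$.*

*Proof.* For each $\rho$, the support of $\Delta$ is a proper nonempty subset of $\mathbb Z_q$. It therefore contains some $v_\rho$ but not $v_\rho-1$. The output $Q+v_\rho$ has probability at least $2^{-t}$ under the count $Q$, and probability zero under $Q+1$. ∎

For exponentially small or zero $\delta$, such protocols have cost $\Omega(\kappa)$ for a single sample. Our protocol also uses $\Theta(\kappa)$ hidden bits, but it handles them in $O(1)$ commitments.

## 7 Performance

For fixed $\eta$, a sample in Theorem 4.5 costs a constant multiple of what it costs to make and open one commitment. The work outside the group consists of $O(1)$ arithmetic operations or elementary function evaluations on $O(\kappa)$-bit numbers per gate, and one run of Euclid's algorithm per bin. The input phase is unchanged and remains linear in $n$.

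We have not optimised the constants or implemented the protocol. Each real number occupies many digits, and our statistical errors are as large as $\mathrm{poly}(\kappa)\,2^{-\kappa/22}$. Reaching a given error level therefore needs a group whose bit length is larger by a constant factor. We do not claim a speed-up in 256-bit groups. Our completeness error is also exponentially small, whereas that of [BC22] is zero.

## 8 Related Work

| Protocol | Noise | Cost of one sample |
|---|---|---|
| [BC22], [BGKW24] | binomial | $\Theta(\epsilon^{-2}\log\frac1\delta)$ |
| [PGL+26] | discrete Laplace, among others | table of size $O(\epsilon^{-1}\log\frac1\delta)$, amortised |
| [SH25] | discrete Laplace | $\mathrm{poly}(\log\frac1\epsilon,\log\frac1\delta)$ |
| Theorem 5.2 | Laplace, Gaussian | $O(\log\log\frac1\delta)$; $O(1)$ when $M\ge\log\log\frac1\delta$ |
| Theorem 4.5 | Pareto, with $\delta=0$ | $O(1)$ |

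*Table 1: Cost of certifying noise, for $\delta=2^{-\Theta(\kappa)}$. The entry for [PGL+26] follows the account in [SH25].*

Narayan et al. [NFPH15] combined DP with verifiable computation. Biswas and Cormode [BC22] gave the model used here, together with the idea of combining committed and public randomness. They left Laplace noise, Gaussian noise and the exponential mechanism open. Bell et al. [BGKW24] formalised certified probabilistic mechanisms. Sabater et al. [SHPR23] gave verifiable samplers for Laplace, Gaussian and other laws. Meisingseth et al. [MRS25] showed that every efficiently sampleable law can be certified under the discrete logarithm assumption. Feasibility was therefore known, and our contribution concerns cost.

Sun and He [SH25] and Pang et al. [PGL+26] give the most efficient dedicated protocols we know of. Wang et al. [WMC+26] verify noise by replication, which requires two of three servers to be honest. General succinct arguments [Gro16, BBB+18] shorten the proof for any sampling circuit, but their provers still perform multi-exponentiations of length proportional to that circuit.

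Our construction draws on several existing ideas. Reading Pedersen commitments as commitments to small fractions is due to Couteau et al. [CKLR21]. Masking with aborts follows Lyubashevsky [Lyu09]. The quadratic test is of the kind used in [DIO21], and the rewinding strategy follows [ACK21]. Splitting long integers into digits and carries is standard. Approximate constraints appear in [GJJZ22, DGH+26], and Kurik and Laud [KL24] exploit the ease of checking algebraic functions in zero knowledge.

On the privacy side, polynomial-tailed noise goes back to [NRS07], and a family converging to the Laplace law appears in [HT24]. Obtaining pure DP at finite precision by bounding all probabilities from below follows Balcer and Vadhan [BV18]. Appendix D uses the Brent–Salamin logarithm [Bre76] and Ulrich's representation of symmetric beta variables [Ulr84].

What is new is a description of DP noise, including the joint generation of its seeds, by a constant number of real quadratic equations. We show that this description stays sound when digits may be fractions, and that it gives pure privacy for the whole transcript.

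## 9 Concluding Remarks

Certifying nearly optimal noise for a counting query needs only a constant number of exponentiations. We do not know whether the additive $\log\kappa$ is necessary for a single Laplace or Gaussian sample. It also remains to reduce the constants far enough to compete with existing implementations at standard group sizes.

## A Stability of Samplers

*Proof of Lemma 4.1.* Put $\tau=q^{-b'}$. Consider a gate whose assigned operands $x,y$ have relative error at most $r\le1/4$. They have the correct signs, and magnitude at least $q^{-c}/2$.

We first show that the assigned output $z$ is within $3q^c\sqrt\tau$ of the gate applied to $x,y$.

- For $+$, $\times$ and constants, the discrepancy is at most $\tau$. For $\div$ it is at most $2q^c\tau$.
- For a square root, $|z^2-x|\le\tau$ and $z\ge-\tau$. Hence $|z-\sqrt x|\le\sqrt\tau+2\tau$.
- For a maximum, put $w=2z-x-y$. Then $w^2-(x-y)^2=4(z-x)(z-y)$ and $w\ge-\tau$. Hence $\big|w-|x-y|\big|\le2\sqrt\tau+2\tau$, and $|z-\max(x,y)|\le\sqrt\tau+\tau$.

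Rounded evaluation satisfies the same bound. In relative terms, the discrepancy is at most $\tau_1=3q^{2c}\sqrt\tau$.

Next, the gate applied to $x,y$ has relative error at most $3r$ if it is unmarked, and at most $2q^{2c}r$ if it is marked. By induction, a wire at depth $d$, with at most $i$ marked gates on any path to it, has relative error at most $4^dq^{2ci}\tau_1$.

Since $d=O(\kappa)$ and $i=O(1)$, this is $q^{O(1)}\sqrt\tau$. For large $b'$ it is below $\min(1/4,q^{-b-c})$. This justifies the induction and proves the lemma. ∎

## B The Digit Encoding

*Proof of Lemma 4.2.* Choose a constant $a$ with $\beta^a\ge q^{c+1}$, and give each variable $\ell+a$ digits.

Consider an equation $F=0$ of $\Phi$. By a fixed public rule, approximate its coefficients to within $\beta^{-\ell}$ by multiples of $\beta^{-\ell}$, obtaining $\hat F$. Then $G=\beta^{3\ell}\hat F(\hat x)$ is a polynomial with integer coefficients in the quantities $\beta^\ell\hat x=\sum_iw_i\beta^i$. Introduce a remainder $E=\sum_iE_i\beta^i$ with $2\ell+2a$ digits. We encode the equation $G=E$.

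In $G-E$, replace every coefficient and variable by its base-$\beta$ expansion, with an indeterminate $T$ in place of $\beta$. This gives $P(T)=\sum_{i\le d}P_iT^i$, with $d=O(1)$ and $P(\beta)=G-E$. Each $P_i$ is a quadratic polynomial in the digits, with coefficient $\ell_1$-norm $O(\beta)$.

Introduce carries $R_0,\dots,R_{d-1}$, set $R_{-1}=R_d=0$, and put the equations
$$P_i=R_{i-1}-\beta R_i\qquad(0\le i\le d)$$
into $\Phi^*$. They say that $P(T)=(T-\beta)\sum_iR_iT^i$.

For part 1, $|\hat F(\hat x)|=O(q^{2c}\beta^{-\ell})<\beta^{2a-\ell}$, so the integer $E=G$ fits in its digits. Then $P(\beta)=0$, and division by the monic polynomial $T-\beta$ gives integer carries. Each $P_i$ has value $O(\beta^3)$. The recurrence $R_i=(R_{i-1}-P_i)/\beta$ therefore gives $|R_i|=O(\beta^2)\le B$.

For part 2, setting $T=\beta$ gives $G=E$ over the rationals. The bound on the digits gives $|E|\le B^3\beta^{2\ell+2a}$ and $|\hat x|\le B^3\beta^a$. Hence
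$$|F(\hat x)|\le\beta^{-3\ell}|E|+|F(\hat x)-\hat F(\hat x)|=O(B^6\beta^{2a-\ell}).$$
This is at most $q^{-b}$ when $\ell$ is a large enough constant. ∎

## C The Σ-Protocol

*Proof of Lemma 4.3.* Let $c_i=\mathrm{Com}(w_i,r_i)$. For each equation $F=0$, write $\bar F(z,e)=e^2F(z/e)$ for its homogenisation.

1. The prover draws integers $a_i$ uniformly from $[-B^3-B^2,\,B^3+B^2]$. For each $F$ it computes $t_0,t_1$ from the identity
$$\bar F(a+ew,e)=t_0+t_1e+F(w)e^2 .$$
It sends $A_i=\mathrm{Com}(a_i,\alpha_i)$, $T_{F,0}=\mathrm{Com}(t_0,s_0)$ and $T_{F,1}=\mathrm{Com}(t_1,s_1)$, all with fresh randomness.
2. It receives the challenge $e$.
3. It computes the integers $z_i=a_i+ew_i$. If some $|z_i|>B^3$, it sends $\bot$. Otherwise it sends the $z_i$, together with $\zeta_i=\alpha_i+er_i$ and $s_F=s_0+es_1$ modulo $q$.

The verifier checks that
$$|z_i|\le B^3,\qquad \mathrm{Com}(z_i,\zeta_i)=A_ic_i^e,\qquad\mathrm{Com}(\bar F(z,e),s_F)=T_{F,0}T_{F,1}^e .$$

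For part 1, $|ew_i|\le B^2$. So $z_i$ takes each value in $[-B^3,B^3]$ with probability exactly $1/(2B^3+2B^2+1)$. The probability of $\bot$ is therefore independent of $w$ and $e$, and is at most $m/B$.

Given $\bot$, the first message consists of independent uniform group elements. Otherwise all checks pass. In that case $z_i,\zeta_i,s_F,T_{F,1}$ are independent and uniform in their ranges, and the checks determine $A_i$ and $T_{F,0}$. This describes an exact simulator.

For part 2, the first two transcripts open $c_i$ to $w_i=(z_i-z_i')/(e-e')$. They also open $A_i$, $T_{F,0}$ and $T_{F,1}$, to values $a_i,t_0,t_1\in\mathbb Z_q$. If the third transcript is inconsistent with these openings, we obtain $\log_gh$.

Otherwise the polynomial $\bar F(a+\xi w,\xi)-t_0-t_1\xi$, of degree at most two in $\xi$, has three roots in $\mathbb Z_q$. Its $\xi^2$ coefficient $F(w)$ therefore vanishes modulo $q$. Now
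$$(e-e')^2F(w)=\bar F(z-z',e-e')$$
is an integer of absolute value at most $B(2B^3)^2<q$. It is divisible by $q$, so it is zero. Thus $F(w)=0$ over the rationals. ∎

## D Samplers for the Classical Laws

*Proof of Lemma 5.1.* From a fresh seed, $O(1)$ gates produce a uniform variable on $[0,1]$, a uniform sign, or the cosine $u_1/\sqrt{u_1^2+u_2^2}$ of a uniform angle.

**One logarithm.** Let $P\in[q^{-20},1]$ and $k=Pq^{-40}$. Gauss's formula states that
$$I(k):=\int_0^\infty\frac{dt}{\sqrt{(t^2+1)(t^2+k^2)}}=\frac{\pi}{2\,\mathrm{AGM}(1,k)} .$$
Here $\mathrm{AGM}(1,k)$ is the common limit of the iteration $(x,y)\mapsto(\frac{x+y}2,\sqrt{xy})$ started at $(1,k)$.

The substitution $t\mapsto k/t$ shows that $I(k)$ is twice the integral over $[0,\sqrt k]$. On that interval $1\le t^2+1\le1+k$. Therefore
$$I(k)=(1+O(k))\cdot2\,\mathrm{arsinh}(k^{-1/2})=\ln(4/k)+O(q^{-39}).$$

One iteration changes the ratio $r=y/x$ to $r'=2\sqrt r/(1+r)$. This satisfies $r'\ge\sqrt r$ and $1-r'\le(1-r)^2$. After $O(\log\kappa)$ iterations we thus have $1-r\le q^{-40}$, and the limit lies between $y$ and $x$. Then
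$$\frac{\pi}{2x}-\ln(4q^{40})=-\ln P+O(q^{-39}).$$
This circuit has $O(\log\kappa)$ gates. Only the last is marked, and all earlier wires have magnitude between $q^{-O(1)}$ and $q^{O(1)}$.

**Sharing the logarithm.** Let $d$ be a power of two in $[\log_2\kappa,2\log_2\kappa)$. Let $P$ be a product of $d$ independent uniform variables, so that $-\ln P\sim\mathrm{Gamma}(d)$.

If $G\sim\mathrm{Gamma}(2\alpha)$ and $R\sim\mathrm{Beta}(\alpha,\alpha)$ are independent, then $GR$ and $G(1-R)$ are independent $\mathrm{Gamma}(\alpha)$ variables. Applying this along a binary tree splits $-\ln P$ into $d$ independent exponentials.

To sample $R$ for $\alpha=2^i$, take fresh uniform variables and set
$$V_1=U_1,\qquad V_{j+1}=\max\big(U_{j+1},\sqrt{V_j}\big).$$
By induction, $\Pr[V_j\le v]=v^{2^j-1}$. Put $V=V_{i+1}$, so that $\Pr[V\le v]=v^{2\alpha-1}$.

For an independent uniform angle $\theta$, the point $\sqrt{1-V^2}\,(\cos\theta,\sin\theta)$ has density proportional to $(1-x^2-y^2)^{\alpha-3/2}$ on the unit disc. Its first coordinate $\xi$ then has density proportional to $(1-x^2)^{\alpha-1}$. Hence $R=(1+\xi)/2\sim\mathrm{Beta}(\alpha,\alpha)$.

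This takes $O(i+1)$ gates, and the tree has $d/2^{i+1}$ such nodes. The whole batch therefore has size $O(d+\log\kappa)=O(d)$. Using $\lceil M/d\rceil$ batches gives size $O(M+\log\kappa)$ and depth $O(\log\kappa)$. A path meets at most two marked gates: either the one in the logarithm, or those computing $1-V^2$ and $1\pm\xi$.

**Regularity and accuracy.** By Markov's inequality,
$$\Pr[P<q^{-20}]\le q^{-10}\,\mathbb E[P^{-1/2}]=2^dq^{-10}\le\kappa^2q^{-10}.$$
The seed coordinates, the variables $1-V$, and the exact gamma variables in the tree all have densities $O(d)$. So, except with probability $\mathrm{poly}(\kappa)\,q^{-10}$, every $P$ is at least $q^{-20}$ and all these variables have magnitude at least $q^{-10}$.

In that event, $1\pm\xi\ge V^2/2\ge q^{-O(1)}$. Each computed gamma variable is within $O(q^{-39})$ of its exact value, because the error in the logarithm is only multiplied by factors in $[0,1]$. Every wire therefore has magnitude between $q^{-O(1)}$ and $q^{O(1)}$, with the required sign. The circuit is a sampler for exponentials.

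**Other laws.** If $E$ is exponential, then $\pm E$ is Laplace and $\sqrt{2E}\cos\theta$ is Gaussian. Each needs $O(1)$ further gates. The Gumbel variable $-\ln E=-\ln(E/q)-\ln q$ needs one further logarithm circuit.

Since $E\ge q^{-10}$, the errors in all three cases are $O(q^{-29})$. The Gumbel variable has bounded density, so it has magnitude at least $q^{-10}$ except with probability $O(q^{-10})$. The other new wires are regular by the bounds above. ∎
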